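\documentclass[10pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{enumerate}

\allowdisplaybreaks[2]

\numberwithin{equation}{section}
\newtheorem{thm}[equation]{Theorem}
\newtheorem{prop}[equation]{Proposition}
\newtheorem{lem}[equation]{Lemma}
\newtheorem{corol}[equation]{Corollary}

\newcommand{\D}{\mathbb{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\capa}{\operatorname{cap}}
\newcommand{\mean}[1]{\langle #1\rangle}

\title{An isoperimetric inequality for the planar\\ biharmonic Steklov problem without tension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\noindent
{\bf Abstract:}
We consider a free thin plate which carries all of its mass on the boundary and is not subject to lateral tension. For every Poisson ratio in $[0,1[$, we prove that the disk is the unique maximizer of the first positive eigenvalue among bounded planar Lipschitz domains of given area. This settles the two-dimensional case of a conjecture of Buoso and Provenzano on the biharmonic Steklov problem. The inequality holds in a quantitative form, with an explicit constant and with the optimal power of the Fraenkel asymmetry.

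\vspace{11pt}

\noindent
{\bf Keywords:} biharmonic operator, Steklov boundary conditions, fundamental tone, isoperimetric inequality, exterior conformal map, logarithmic capacity.

\vspace{6pt}
\noindent
{\bf 2020 Mathematics Subject Classification:} Primary 35P15; Secondary 30C50, 35J40, 49Q10, 74K20.

\section{Introduction}

Let $\Omega\subset\mathbb R^2$ be a bounded connected open set with Lipschitz boundary, and let $0\le\sigma<1$. The subject of this paper is the eigenvalue problem
\begin{equation}\label{steklov}
\left\{\begin{array}{ll}
\Delta^2u=0, & {\rm in}\ \Omega,\\
(1-\sigma)\frac{\partial^2u}{\partial\nu^2}+\sigma\Delta u=0, & {\rm on}\ \partial\Omega,\\
-(1-\sigma)\,{\rm div}_{\partial\Omega}\big(D^2u.\nu\big)_{\partial\Omega}-\frac{\partial\Delta u}{\partial\nu}=\lambda u, & {\rm on}\ \partial\Omega,
\end{array}\right.
\end{equation}
where $\nu$ is the outer unit normal and $(\cdot)_{\partial\Omega}$ is the tangential part of a vector field. It describes the vibrations of a free plate with Poisson ratio $\sigma$, whose mass is uniformly distributed along the edge, in the absence of lateral tension. Affine functions have no bending energy, so the eigenvalues, counted with multiplicity, are
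$$
0=\lambda_1(\Omega)=\lambda_2(\Omega)=\lambda_3(\Omega)<\lambda_4(\Omega)\le\lambda_5(\Omega)\le\cdots
$$
and the fundamental tone is $\lambda_4(\Omega)$. We ask which plate of given area has the highest fundamental tone.

For the Laplace operator the corresponding questions have classical answers. The ball maximizes the first positive Neumann eigenvalue at fixed volume by the theorems of Szeg\H{o} \cite{szego54} and Weinberger \cite{weinberger}, and the first positive Steklov eigenvalue by those of Weinstock \cite{weinstock} and Brock \cite{brock} (see \cite{bdr} for a quantitative version). For plates under tension, that is, for the operator $\Delta^2-\tau\Delta$ with $\tau>0$, the Neumann case with $\sigma=0$ is due to Chasman \cite{chas1}, who later treated some non-zero Poisson ratios \cite{chas2}. The Steklov problem for $\Delta^2-\tau\Delta$ was introduced by Buoso and Provenzano \cite{bp}, who proved a quantitative isoperimetric inequality for $\tau>0$ and $\sigma=0$. Its sharpness was shown by Buoso, Chasman and Provenzano \cite{bcp}, and Li and Mao \cite{limao} extended the maximality of the ball to non-zero Poisson ratios. We refer to \cite{xyy} for a bound involving the perimeter, again for $\tau>0$.

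In all of these results the kernel consists of the constants, and the trial functions are made admissible by a translation or by a M\"obius transformation. This is no longer possible when $\tau=0$. In \cite[\S 6]{bp}, Buoso and Provenzano computed the spectrum of the ball in $\mathbb R^N$ for $\tau=\sigma=0$, compared it with that of annuli, and conjectured that the ball is still a maximizer. They also pointed out the obstruction. In the plane, the two fundamental modes of the disk have angular parts $\cos2\varphi$ and $\sin2\varphi$, and each of the two trial functions has to be orthogonal to three functions. This makes six conditions, whereas translations provide two parameters.

Our purpose is to prove the conjecture for $N=2$, the case in which the problem models a plate, and to do so for all $\sigma\in[0,1[$. Namely, in Theorem \ref{main} and Corollary \ref{maincor} we show that every bounded planar Lipschitz domain satisfies
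\begin{equation}\label{ISO}
\lambda_4(\Omega)\left(1+\frac{\mathcal A(\Omega)^2}{500}\right)\le\lambda_4(\Omega^*)=\frac{12(1-\sigma)(3+\sigma)}{5+\sigma}\left(\frac{\pi}{|\Omega|}\right)^{3/2},
\end{equation}
where $\Omega^*$ is a disk with $|\Omega^*|=|\Omega|$ and $\mathcal A(\Omega)$ is the Fraenkel asymmetry. The exponent $2$ is optimal. We assume no symmetry, convexity or simple connectedness. Our method is two-dimensional, and we do not prove the conjecture for $N\ge3$.

We do not try to make the trial functions orthogonal to the kernel. We construct instead a functional on $L^2(\partial\Omega)$ which vanishes on affine functions and whose norm is known exactly. In mechanical terms, it is a load on the edge with zero resultant force and moment. The construction uses the conformal map $\psi$ of the disk onto the \emph{exterior} of $\Omega$, and the isometry given by multiplication by $\sqrt{\psi'}$. The latter device comes from Szeg\H{o}'s theory of polynomials orthogonal on a curve \cite[Ch.\ XVI]{szegobook}. It disposes of the functions $1$ and $z$, but not of $\bar z$. The main work consists in showing that the cost of annihilating $\bar z$ is smaller than the gain provided by the area theorem, for every domain and not only near the disk.

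The plan is the following. Section \ref{sec:2} contains the variational setting and the spectrum of the disk. In Section \ref{sec:3} we construct the functionals and derive two upper bounds for $\lambda_4$. The quantities appearing in the second bound are estimated in Section \ref{sec:4}. Section \ref{sec:5} is devoted to the proof of (\ref{ISO}) and to its sharpness, and Section \ref{sec:6} to some comments on the scope of the method.

\section{Weak formulation. The fundamental tone of the disk}
\label{sec:2}

We identify $\mathbb R^2$ with $\mathbb C$ and denote by $\D$ the unit disk, by $dA$ the area element and by $|dz|$ the arc length. Throughout the paper $\sigma\in[0,1[$ is fixed, and
$$
\kappa:=\frac{1+\sigma}{1-\sigma}\ge1,\qquad \mu:=3+6\kappa\ge9.
$$
For a complex-valued function $u\in H^2(\Omega)$ the bending energy is
\begin{equation}\label{energy}
\begin{split}
Q(u)&:=\int_\Omega(1-\sigma)|D^2u|^2+\sigma|\Delta u|^2\,dA\\
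&\phantom{:}=4(1-\sigma)\int_\Omega|u_{zz}|^2+|u_{\bar z\bar z}|^2+2\kappa|u_{z\bar z}|^2\,dA.
\end{split}
\end{equation}
We understand (\ref{steklov}) in the weak sense, as the eigenvalue problem for the form $Q$ with respect to the form $\int_{\partial\Omega}|u|^2|dz|$. The sum of the two forms defines an equivalent norm on $H^2(\Omega)$, and the trace operator into $L^2(\partial\Omega)$ is compact. Hence the spectrum is discrete, and the kernel is the span $\mathcal K$ of $1,z,\bar z$. By the Rayleigh principle, $\lambda_4(\Omega)$ is the largest constant such that
\begin{equation}\label{rayleigh}
\lambda_4(\Omega)\min_{a\in\mathcal K}\int_{\partial\Omega}|u-a|^2|dz|\le Q(u),\ \ \forall u\in H^2(\Omega).
\end{equation}

\begin{lem}\label{holes}
Let $\Omega$ be a bounded planar Lipschitz domain, and let $\hat\Omega$ be the Jordan domain enclosed by the outer component of $\partial\Omega$. Then $\lambda_4(\Omega)\le\lambda_4(\hat\Omega)$.
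\end{lem}
\begin{proof}
We have $\Omega\subset\hat\Omega$ and $\partial\hat\Omega\subset\partial\Omega$. It suffices to apply (\ref{rayleigh}) to the restrictions to $\Omega$ of the functions of $H^2(\hat\Omega)$.
\end{proof}

The next result is contained in \cite[\S 6]{bp} when $\sigma=0$.

\begin{prop}\label{disk}
The fundamental tone of the unit disk is
$$
\lambda_4(\D)=8(1-\sigma)\frac{\mu}{\mu+1}=\frac{12(1-\sigma)(3+\sigma)}{5+\sigma}.
$$
Its eigenspace is spanned by the real and imaginary parts of $z^2\big(6-(1-\sigma)|z|^2\big)$.
\end{prop}
\begin{proof}
Both forms are diagonalized by the decomposition into angular modes $f(r)e^{il\varphi}$. The modes with $|l|\le1$ have the same traces as the affine functions, and account for the eigenvalue zero. For $l\ge2$, each of the modes $\pm l$ carries one eigenvalue $\lambda_{(l)}$, the minimum of $Q/(2\pi)$ under the condition $f(1)=1$. The minimizer is biharmonic, hence of the form $u=z^l(1+\eta-\eta|z|^2)$, and we may take $\eta$ real. By (\ref{energy}),
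$$
\frac{Q(u)}{2\pi}=2(1-\sigma)\Big(l^2(l-1)-2l(l-1)\eta+2\big(l+\kappa(l+1)\big)\eta^2\Big).
$$
Minimizing in $\eta$ we find
$$
\lambda_{(l)}=2(1-\sigma)l^2(l-1)\left(1-\frac{l-1}{2(l+\kappa(l+1))}\right).
$$
For $l=2$ this is the stated value, attained at $\eta=(1-\sigma)/(5+\sigma)$. For $l\ge3$ we have $\lambda_{(l)}\ge18(1-\sigma)>\lambda_{(2)}$.
\end{proof}

Since $\lambda_4(R\,\Omega)=R^{-3}\lambda_4(\Omega)$ for $R>0$, this proves the equality in (\ref{ISO}).

\section{The exterior conformal map. Two upper bounds}
\label{sec:3}

We denote by $\capa(\Omega)$ the logarithmic capacity of $\overline\Omega$. In this section and in the next one, $\Omega$ is a Lipschitz Jordan domain with $\capa(\Omega)=1$. This means that, after a translation, the complement of $\overline\Omega$ in the Riemann sphere is the image of $\D$ under a conformal map of the form
$$
\psi(\zeta)=\frac{p(\zeta)}{\zeta},\qquad p(\zeta)=1+\sum_{n\ge1}b_n\zeta^{n+1}.
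$$
We write $f_k$ or $[f]_k$ for the $k$-th Taylor coefficient of a holomorphic function $f$ (zero if $k<0$), and $\mean{\cdot}$ for the mean value over $\partial\D$. The function
$$
h:=-\zeta^2\psi'=p-\zeta p'=1-\sum_{n\ge1}nb_n\zeta^{n+1}
$$
has no zeros in $\D$, so it has a holomorphic square root
$$
s:=\sqrt h=1-\frac{b_1}{2}\zeta^2-b_2\zeta^3+\cdots.
$$
Since $\partial\Omega$ is a rectifiable Jordan curve, $p$ is continuous on $\overline\D$, the coefficients of $s$ are square summable, and $\psi$ is an absolutely continuous parametrization of $\partial\Omega$ with $|dz|=|s|^2|d\zeta|$ (see \cite[Ch.\ 3]{durenhp}). All our estimates are expressed in terms of
\begin{equation}\label{parameters}
\alpha:=|b_1|^2,\quad\beta:=|b_2|^2,\quad\gamma:=\sum_{n\ge3}n|b_n|^2,\quad\delta:=\alpha+2\beta+\gamma,\quad v:=1-\delta.
\end{equation}

\subsection{Moments and Taylor coefficients}

Let $M_j:=\frac1\pi\int_\Omega|z|^{2j}dA$. We compute the integral of $|(z^m)'|^2$ over the interior of the curve $\psi(\{|\zeta|=r\})$ by Green's formula, and let $r\to1$. This gives the classical area formula (cf.\ \cite[Ch.\ 2 and 4]{durenuniv})
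\begin{equation}\label{area}
M_{m-1}=\frac1{m^2}\sum_{k\ge0}(m-k)\big|[p^m]_k\big|^2,\qquad m\ge1.
\end{equation}
For $m=1$ it says that $|\Omega|=\pi v$, so that $0\le\delta<1$. For $m=2$ and $m=5$ it reads
\begin{align}
M_1&=\frac12-\beta-\frac14\sum_{k\ge4}(k-2)\big|[p^2]_k\big|^2,\label{M1}\\
M_4&=\frac15+3\alpha+2\beta+|b_3+2b_1^2|^2-\frac1{25}\sum_{k\ge6}(k-5)\big|[p^5]_k\big|^2.\label{M4}
\end{align}
We set $t:=|z|^2/v$, so that $\Omega^*=\{t<1\}$ is a disk with the same area as $\Omega$, and
$$
m_j:=\frac1{|\Omega|}\int_\Omega t^jdA=\frac{M_j}{v^{j+1}},\qquad d_j:=m_j-\frac1{j+1}.
$$

\begin{lem}\label{moments}
We have $d_j\ge0$ for all $j\ge1$, and $27d_2\le72d_1+d_4$.
\end{lem}
\begin{proof}
We can write $d_j=|\Omega|^{-1}\int(\chi_\Omega-\chi_{\Omega^*})(t^j-1)\,dA$, and $(\chi_\Omega-\chi_{\Omega^*})(t-1)\ge0$. This gives the first claim. The second one follows from
$$
(t^4-1)-27(t^2-1)+72(t-1)=(t-1)\left[\Big(t+\frac{19}3\Big)\Big(t-\frac83\Big)^2+\frac23t+\frac{26}{27}\right].\qedhere
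$$
\end{proof}

The following lemma is our tool for handling square roots.

\begin{lem}\label{root}
Let $f,g,\tilde g$ be holomorphic functions in $\D$ of the form $1+O(\zeta^2)$, with $f^2=g\tilde g$. Then, for all $c\ge-1$,
$$
\sum_{k\ge2}\frac{|f_k|^2}{k+c}\le\frac12\sum_{k\ge2}\frac{|g_k|^2+|\tilde g_k|^2}{k+c}.
$$
\end{lem}
\begin{proof}
Averaging the inequality $2|f|^2\le|g|^2+|\tilde g|^2$ over the circle $|\zeta|=r$ we get $2\sum_{k\ge2}|f_k|^2r^{2k}\le\sum_{k\ge2}(|g_k|^2+|\tilde g_k|^2)r^{2k}$. We multiply by $r^{2c-1}$ and integrate over $]0,1[$.
\end{proof}

For $c=-1$ we use the notation $\mathcal N(f):=\sum_{k\ge2}|f_k|^2/(k-1)$. Observe that $\mathcal N(h)=\delta$.

\subsection{Functionals vanishing on the kernel}

For $u\in L^2(\partial\Omega)$ and $j\in\mathbb Z$ we define
$$
F_j(u):=\mean{(u\circ\psi)\,s\,\zeta^j}.
$$
By Parseval's identity, $2\pi\sum_j|F_j(u)|^2=\int_{\partial\Omega}|u|^2|dz|$. Therefore, if a finite combination $\ell=\sum_jc_jF_j$ vanishes on $\mathcal K$, then (\ref{rayleigh}) and the Cauchy-Schwarz inequality give
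\begin{equation}\label{dual}
\lambda_4(\Omega)\,|\ell(u)|^2\le\frac{Q(u)}{2\pi}\sum_j|c_j|^2,\ \ \forall u\in H^2(\Omega).
\end{equation}
On $\partial\D$ we have $\psi=p/\zeta$ and $\bar\psi=\zeta\bar p$. In particular,
\begin{equation}\label{powers}
F_j(z^m)=[p^ms]_{m-j},
\end{equation}
which equals $1$ if $j=m$, and $0$ if $j>m$ or $j=m-1$.

The first bound is rough, and will be used for domains which are far from a disk.

\begin{prop}\label{cubic}
We have $\lambda_4(\Omega)\le(1-\sigma)(8v+36-72\beta)$.
\end{prop}
\begin{proof}
Choose $c_2,c_3$ with $|c_2|^2+|c_3|^2=1$ such that $\ell=c_2F_2+c_3F_3$ vanishes on $\bar z$. By (\ref{powers}), $\ell$ vanishes on $\mathcal K$, and $\ell(u)=1$ for $u=\bar c_2z^2+\bar c_3z^3$. Since $|u_{zz}|^2\le4+36|z|^2$, inequality (\ref{dual}) yields $\lambda_4(\Omega)\le(1-\sigma)(8v+72M_1)$. We conclude by (\ref{M1}).
\end{proof}

The second bound is exact for the disk. We introduce
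$$
\tilde s:=\Big(1-\frac{b_1}2\zeta^2\Big)s=1-b_1\zeta^2-b_2\zeta^3+\cdots
$$
and
$$
F(u):=F_{-1}(u)-\frac{b_1}2F_1(u)=\mean{(u\circ\psi)\,\tilde s\,\zeta^{-1}}.
$$
Then $F(z^m)=[p^m\tilde s]_{m+1}$, whence $F(1)=F(z)=0$ and $F(z^2)=b_2$. If $F(\bar z)\ne0$, the functional
\begin{equation}\label{ell}
\ell:=F_2-\theta F,\qquad\theta:=\frac{F_2(\bar z)}{F(\bar z)},
\end{equation}
vanishes on $\mathcal K$, and $\ell(z^2)=1-\theta b_2$. From now on $\ell$ denotes this functional. If moreover $\ell(z^2)\ne0$, we set
\begin{equation}\label{Krho}
K:=\frac{|1-\theta b_2|^2}{1+|\theta|^2(1+\alpha/4)},\qquad\rho:={\rm Re}\,\frac{\ell(z^3\bar z)}{\ell(z^2)}.
\end{equation}
We shall see in Lemma \ref{lemK} that both conditions hold when $\delta\le0.68$.

\begin{prop}\label{quartic}
Assume that $F(\bar z)\ne0$ and $\ell(z^2)\ne0$. Then
\begin{equation}\label{mainbound}
\lambda_4(\Omega)\le\frac{8(1-\sigma)v}{K\,(1+A^2/B)},
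\end{equation}
where $A:=3m_1-\rho/v$ and $B:=9(m_2-m_1^2)+\frac92\kappa m_2>0$.
\end{prop}
\begin{proof}
For $\eta\in\mathbb R$ let $u=z^2+\frac\eta v(\rho z^2-z^3\bar z)$. The real part of $\ell(u)/\ell(z^2)$ is $1$, so $|\ell(u)|\ge|\ell(z^2)|$. The denominator of $K$ is the sum of the squared moduli of the coefficients of $\ell$. Thus (\ref{dual}) gives $\lambda_4(\Omega)K\le Q(u)/(2\pi)$. By (\ref{energy}),
\begin{align*}
Q(u)&=16(1-\sigma)\int_\Omega\Big(1+\frac{\eta\rho}v-3\eta t\Big)^2+\frac92\kappa\eta^2t^2\,dA\\
&=16\pi(1-\sigma)v\,\big((1-\eta A)^2+\eta^2B\big).
\end{align*}
The choice $\eta=A/(A^2+B)$ gives (\ref{mainbound}).
\end{proof}

For the disk we have $K=\rho=v=1$, $A=1/2$ and $B=\mu/4$, and (\ref{mainbound}) is an equality.

\section{Estimates for the coefficients}
\label{sec:4}

In this section we bound $K$ from below and $|\rho-1|$ from above. Neither quantity depends on $\sigma$. We use the abbreviations
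\begin{gather*}
S:=\frac\alpha8+\frac{2\beta}5+\frac\gamma2,\qquad W:=\sqrt\beta+\sqrt{\gamma S},\qquad U:=1-1.005\,\alpha-\frac54\beta-\frac34\gamma,\\
\xi:=2.4\,\alpha+2\beta+1.2\,\gamma=\delta+1.4\,\alpha+0.2\,\gamma.
\end{gather*}
By comparing coefficients we see that
\begin{equation}\label{S}
S\le\frac\delta2-\frac{3\beta}5,\qquad S\le\frac\delta5+\frac{3\gamma}{10},\qquad S\le\frac{5\xi}{12}.
\end{equation}

\subsection{Lower bounds for $K$}

\begin{lem}\label{zbar}
Let $\delta\le0.68$. Then
\begin{equation}\label{zbar2}
|F_2(\bar z)-\bar b_2|\le\sqrt{\gamma S},\qquad|F(\bar z)-1|\le1-U<1.
\end{equation}
In particular, $F(\bar z)\ne0$ and $|\theta|\le W/U$.
\end{lem}
\begin{proof}
We have
$$
F_2(\bar z)=\mean{\zeta^3s\bar p}=\bar b_2+\sum_{n\ge4}\bar b_ns_{n-2},\qquad
F(\bar z)=\mean{\tilde s\bar p}=1-\alpha-\beta+\sum_{n\ge3}\bar b_n\tilde s_{n+1}.
$$
Lemma \ref{root} with $c=2$, applied to $s^2=h\cdot1$, gives
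$$
\sum_{k\ge2}\frac{|s_k|^2}{k+2}\le\frac12\sum_{n\ge1}\frac{n^2|b_n|^2}{n+3}\le S,
$$
and the first estimate follows from the Cauchy-Schwarz inequality. The same lemma with $c=-1$, applied to $\tilde s^2=h\cdot(1-b_1\zeta^2/2)^2$, gives $2\mathcal N(\tilde s)\le\delta+\alpha+\alpha^2/48$. The terms $k=2,3$ of $\mathcal N(\tilde s)$ add up to $\alpha+\beta/2$. Hence
$$
\Big|\sum_{n\ge3}\bar b_n\tilde s_{n+1}\Big|\le\frac\gamma2+\frac12\sum_{k\ge4}\frac{|\tilde s_k|^2}{k-1}\le\frac\gamma2+\frac{\beta+\gamma}4+\frac{\alpha^2}{192}.
$$
Since $\alpha^2/192\le0.005\,\alpha$ and $1-U\le1.005\,\delta<1$, the second estimate follows.
\end{proof}

\begin{lem}\label{lemK}
Let $\delta\le0.68$. Then $\ell(z^2)\ne0$, and the quantity
$$
E:=\frac{K}{v^{5/2}(1+\delta/50)}
$$
has the following properties.
\begin{enumerate}[i)]
\item If $\delta\le1/8$, then $E\ge e^{0.9\,\xi}$.
\item If $1/8\le\delta\le0.6$, then $E\ge10/9$.
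\item If $0.6\le\delta\le0.68$ and $\beta\le0.16$, then $E\ge10/9$.
\end{enumerate}
\end{lem}
\begin{proof}
Let
\begin{align*}
T_1&:=U-\sqrt\beta\,W=1-1.005\,\alpha-\frac94\beta-\frac34\gamma-\sqrt{\beta\gamma S},\\
T_2&:=U^2+\Big(1+\frac\alpha4\Big)W^2.
\end{align*}
We have $\sqrt{\beta\gamma S}\le\frac38\gamma+\frac23\beta S$, and $\beta S\le5\delta^2/48$ by the first inequality in (\ref{S}). Thus
\begin{equation}\label{T1}
T_1\ge P_1(\delta)+0.12\,\alpha,\qquad P_1(\delta):=1-\frac98\delta-\frac5{72}\delta^2>0.
\end{equation}
By Lemma \ref{zbar} it follows that $|\theta b_2|<1$, so $\ell(z^2)\ne0$, and that
\begin{equation}\label{KT}
K\ge T_1^2/T_2.
\end{equation}

Next we estimate $T_2$. The Cauchy-Schwarz inequality gives $W^2\le(\delta-\alpha)(\frac12+S)$. Moreover $(1+\frac\alpha4)(\delta-\alpha)\le\delta-\frac45\alpha$, and $U=1-\frac58\delta-q$ with $q:=0.38\,\alpha+\gamma/8$. By the second inequality in (\ref{S}),
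\begin{equation}\label{T2}
T_2\le\Big(1-\frac58\delta-q\Big)^2+\Big(\delta-\frac45\alpha\Big)\Big(\frac12+\frac\delta5+\frac{3\gamma}{10}\Big).
\end{equation}
The right-hand side does not decrease if we replace $\alpha$ by $0$, keeping $\delta$ and $\gamma$ fixed. It then becomes a convex function of $\gamma\in[0,\delta]$, and evaluation at the endpoints gives
\begin{equation}\label{T2max}
T_2\le\max\Big\{1-\frac34\delta+\frac{189}{320}\delta^2,\ 1-\delta+\frac{17}{16}\delta^2\Big\}.
\end{equation}
For $\delta\le0.6$ both entries are at most $P_2(\delta):=1-\frac34\delta+\frac{13}{20}\delta^2$. In this range we therefore have $\log E\ge f(\delta)$, where
$$
f(\delta):=2\log P_1(\delta)-\frac52\log(1-\delta)-\log P_2(\delta)-\log\Big(1+\frac\delta{50}\Big).
$$

The function $f$ is concave on $[0,0.6]$. Indeed, $0<P_1\le1-\delta$, $|P_1'|\ge9/8$ and $P_1''<0$, so the second derivative of the sum of the first two terms is at most $(-\frac{81}{32}+\frac52)(1-\delta)^{-2}\le-\frac1{32}$. The third term is concave because $P_2P_2''>1>(P_2')^2$. The second derivative of the last term is at most $1/2500$. Furthermore $f(0)=0$, and from
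$$
P_1(1/8)=\frac{3955}{4608},\quad P_2(1/8)=\frac{1173}{1280},\quad P_1(0.6)=0.3,\quad P_2(0.6)=0.784
$$
we obtain $e^{f(1/8)}>1.1195$ and $e^{f(0.6)}>1.12$. Since $10/9<e^{9/80}<1.1191$, concavity yields
\begin{equation}\label{f}
f(\delta)\ge0.9\,\delta\ \ {\rm on}\ [0,1/8],\qquad f(\delta)\ge\log\frac{10}9\ \ {\rm on}\ [1/8,0.6].
\end{equation}
This proves ii).

If $\delta\le1/8$, then $2-\frac54\delta-q\ge1.79$. Expanding (\ref{T2}) we find
$$
T_2\le P_2(\delta)-1.79\,q-0.4\,\alpha+0.3\,\delta\gamma\le P_2(\delta)-1.08\,\alpha-0.18\,\gamma.
$$
We combine this with (\ref{T1}), (\ref{KT}) and (\ref{f}). Since $P_1,P_2\le1$ and $2\log(1+0.12\,\alpha)\ge0.2\,\alpha$, we get
$$
\log E\ge f(\delta)+1.28\,\alpha+0.18\,\gamma\ge0.9\,\xi,
$$
which is i).

Under the assumptions of iii) we use instead $\sqrt{\beta\gamma S}\le\gamma/4+\beta S$. By (\ref{S}),
$$
T_1\ge v-0.005\,\alpha-\beta(0.59-0.6\,\beta)\ge v-0.083.
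$$
The inequality $v-0.083\ge0.96\,v^{5/4}$ holds at $v=0.32$ (where the right-hand side is less than $0.232$) and at $v=0.4$ (where it is less than $0.306$). By convexity it holds in between. Also, $T_2\le0.812$ by (\ref{T2max}). Hence $E\ge0.96^2/(0.812\cdot1.0136)>10/9$.
\end{proof}

\subsection{An upper bound for $|\rho-1|$}

Here we assume that $\xi\le1/8$. This does not make $\psi$ uniformly close to $1/\zeta$, since $\Omega$ may have deep and narrow cuts. We shall avoid pointwise estimates by using the area formula for $p^2$ and $p^5$. Let
$$
G:=p^3s=1+\frac52b_1\zeta^2+2b_2\zeta^3+\cdots,\qquad\Gamma:=\Big(\sum_{k\ge4}\frac{|G_k|^2}{k-1}\Big)^{1/2}.
$$

\begin{lem}\label{lemG}
If $\xi\le1/8$, then
$$
\Gamma^2+\frac12v^5d_4\le3\alpha+2.4\,\beta+1.2\,\gamma\le\frac54\xi.
$$
\end{lem}
\begin{proof}
We apply Lemma \ref{root} to the factorization $G^2=(p^4h)\cdot p^2$ and obtain
\begin{equation}\label{G1}
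\frac{25}4\alpha+2\beta+\Gamma^2=\mathcal N(G)\le\frac12\mathcal N(p^4h)+\frac12\mathcal N(p^2).
\end{equation}
Let $c:=b_3+2b_1^2$. Since $p^4h=p^5-\frac15\zeta(p^5)'$, we have $[p^4h]_k=(1-k/5)[p^5]_k$. By (\ref{M4}) and the inequality $M_4=v^5(\frac15+d_4)\ge\frac15-\delta+v^5d_4$,
\begin{align*}
\mathcal N(p^4h)&\le9\alpha+2\beta+\frac{|c|^2}3+\frac1{25}\sum_{k\ge6}(k-5)\big|[p^5]_k\big|^2\\
&\le12\alpha+4\beta+\frac43|c|^2+\delta-v^5d_4.
\end{align*}
In the same way, by (\ref{M1}) and the inequality $M_1\ge v^2/2\ge\frac12-\delta$,
$$
\mathcal N(p^2)\le4\alpha+2\beta+\frac16\sum_{k\ge4}(k-2)\big|[p^2]_k\big|^2\le4\alpha+2\beta+\frac23(\delta-\beta).
$$
Substituting in (\ref{G1}) we get
$$
\Gamma^2+\frac12v^5d_4\le\frac{31}{12}\alpha+\frac73\beta+\frac56\gamma+\frac23|c|^2.
$$
Finally, $\alpha\le5/96$, and so
$$
|c|^2\le\big(\sqrt{\gamma/3}+2\alpha\big)^2\le(\gamma+\alpha)\Big(\frac13+4\alpha\Big)\le0.55\,(\gamma+\alpha).\qedhere
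$$
\end{proof}

\begin{lem}\label{lemrho}
If $\xi\le1/8$, then
$$
2\delta+2|\rho-1|\le4.2\,\xi+9.6\,\xi^2-0.3\,v^5d_4.
$$
\end{lem}
\begin{proof}
By the definitions of $F_2$ and $F$,
\begin{align*}
F_2(z^3\bar z)&=\mean{G\bar p}=1+\frac52\alpha+2\beta+\sum_{n\ge3}\bar b_nG_{n+1},\\
F(z^3\bar z)&=\Big\langle\zeta^{-3}\Big(1-\frac{b_1}2\zeta^2\Big)G\bar p\Big\rangle=(2-\alpha)b_2+\sum_{n\ge1}\bar b_nG_{n+4}-\frac{b_1}2\sum_{n\ge2}\bar b_nG_{n+2}.
\end{align*}
The three series involve only the coefficients $G_k$ with $k\ge4$. Hence
\begin{equation}\label{difference}
Z:=\ell(z^3\bar z)-\ell(z^2)=\frac52\alpha+\beta+(\beta-\theta b_2+\alpha\theta b_2)+R,
\end{equation}
where, by the Cauchy-Schwarz inequality,
$$
|R|\le\Gamma\sqrt\gamma+\Gamma|\theta|J,\qquad J:=\sqrt{4\alpha+5\beta+2\gamma}+\frac{\sqrt\alpha}2\sqrt{3\beta+\tfrac43\gamma}.
$$

We first estimate $\theta$ and $J$. We have $U\ge1-\frac58\xi\ge\frac{59}{64}$ and, by (\ref{S}),
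$$
W^2\le(2\beta+1.2\,\gamma)\Big(\frac12+\frac S{1.2}\Big)\le0.5435\,\xi.
$$
Since $\beta\le\xi/2$, Lemma \ref{zbar} gives
\begin{equation}\label{theta}
|\theta|\le0.8\sqrt\xi,\qquad|\theta b_2|\le0.57\,\xi,\qquad\frac1{|\ell(z^2)|}\le1+0.62\,\xi\le1.08.
\end{equation}
We use $3\beta+\frac43\gamma\le\frac32\xi\le\frac3{16}$ and the inequality $(a+b)^2\le\frac{26}{25}a^2+26b^2$ to get
$$
J^2\le\frac{26}{25}(4\alpha+5\beta+2\gamma)+\frac{39}{32}\alpha\le2.6\,\xi.
$$
Now $2\Gamma\sqrt\gamma\le\frac35\Gamma^2+\frac53\gamma$, and Lemma \ref{lemG} yields
\begin{equation}\label{R}
2|R|\le1.8\,\alpha+1.5\,\beta+2.4\,\gamma-0.3\,v^5d_4+2.89\,\xi^{3/2}.
\end{equation}

As for the term in parentheses in (\ref{difference}), we write
$$
\theta-\bar b_2=\big(F_2(\bar z)-\bar b_2\big)+\theta\big(1-F(\bar z)\big).
$$
We have $\beta\gamma\le\xi^2/9.6$ and $1-U+\alpha\le0.84\,\xi$. By (\ref{S}), (\ref{zbar2}) and (\ref{theta}),
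\begin{equation}\label{bracket}
2|\beta-\theta b_2+\alpha\theta b_2|\le2\sqrt{\beta\gamma S}+2|\theta b_2|(1-U+\alpha)\le0.42\,\xi^{3/2}+\xi^2.
\end{equation}
From (\ref{difference}), (\ref{R}) and (\ref{bracket}) we deduce that
$$
2|Z|\le L+3.31\,\xi^{3/2}+\xi^2-0.3\,v^5d_4,\qquad L:=6.8\,\alpha+3.5\,\beta+2.4\,\gamma.
$$
Since $L\le2\xi+2\alpha$, we have $0.62\,\xi L\le1.24\,\xi^2+0.16\,\alpha$. Moreover, $2\delta+L+0.16\,\alpha\le3.75\,\xi$. As $|\rho-1|\le|Z|/|\ell(z^2)|$, the last estimate in (\ref{theta}) gives
$$
2\delta+2|\rho-1|\le3.75\,\xi+3.6\,\xi^{3/2}+2.4\,\xi^2-0.3\,v^5d_4.
$$
It remains to observe that $3.6\,\xi^{3/2}\le0.45\,\xi+7.2\,\xi^2$.
\end{proof}

\section{The isoperimetric inequality. Sharpness}
\label{sec:5}

\subsection{The isoperimetric inequality}

The natural measure of the distance from a disk in our argument is the scale invariant quantity
$$
\mathcal D(\Omega):=1-\frac{|\Omega|}{\pi\capa(\Omega)^2}.
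$$
For a Jordan domain it coincides with the number $\delta$ in (\ref{parameters}). In general $\capa(\Omega)=\capa(\hat\Omega)$, and so $\mathcal D(\Omega)\ge\mathcal D(\hat\Omega)$. Thus, for a bounded Lipschitz domain, $0\le\mathcal D(\Omega)<1$, and $\mathcal D(\Omega)=0$ only if $\Omega$ is a disk. We can now prove our main result.

\begin{thm}\label{main}
Let $\sigma\in[0,1[$ and let $\Omega$ be a bounded Lipschitz domain in $\mathbb R^2$. Then the first positive eigenvalue of problem (\ref{steklov}) satisfies
\begin{equation}\label{maineq}
\lambda_4(\Omega)\left(1+\frac{\mathcal D(\Omega)}{50}\right)\le\lambda_4(\Omega^*),
\end{equation}
where $\Omega^*$ is a disk with the same area as $\Omega$.
\end{thm}
\begin{proof}
By scaling we may assume that $\capa(\Omega)=1$. By Proposition \ref{disk}, setting $\delta=\mathcal D(\Omega)$ and $v=1-\delta$, we have to prove that
\begin{equation}\label{goal}
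v^{3/2}\Big(1+\frac\delta{50}\Big)\lambda_4(\Omega)\le8(1-\sigma)\frac\mu{\mu+1}.
\end{equation}
The function $(1-\delta)^{3/2}(1+\delta/50)$ is decreasing. By Lemma \ref{holes}, the left-hand side of (\ref{goal}) does not decrease when $\Omega$ is replaced by $\hat\Omega$. Hence we may assume that $\Omega$ is a Jordan domain, normalized as in Section \ref{sec:3}. We distinguish three cases.

\medskip
\emph{Case 1: either $\delta\ge0.68$, or $\delta\ge0.6$ and $\beta\ge0.16$.} The right-hand side of (\ref{goal}) is at least $7.2\,(1-\sigma)$. By Proposition \ref{cubic}, the left-hand side is at most
$$
1.02\,(1-\sigma)\,v^{3/2}(8v+36-72\beta).
$$
This is less than $7.13\,(1-\sigma)$ if $v\le0.32$, and less than $7.15\,(1-\sigma)$ if $v\le0.4$ and $\beta\ge0.16$.

\medskip
Outside Case 1, Lemma \ref{lemK} applies. By Proposition \ref{quartic}, it is then enough to show that
\begin{equation}\label{goal2}
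E\left(1+\frac{A^2}B\right)\ge1+\frac1\mu.
\end{equation}

\emph{Case 2: $\xi>1/8$, and we are not in Case 1.} One of the three statements of Lemma \ref{lemK} applies. Since $e^{9/80}>10/9$, each of them gives $E\ge10/9\ge1+1/\mu$.

\medskip
\emph{Case 3: $\xi\le1/8$.} We set
$$
\eps:=4.2\,\xi+16\,\xi^2<1,\qquad w:=6d_1+\frac{d_4}9\ge0.
$$
Since $v\ge1-\xi\ge7/8$, we have $v\eps\ge4.2\,\xi+9.8\,\xi^2$ and $0.3\,v^4\ge1/9$. Hence Lemma \ref{lemrho} gives
$$
2A=1+6d_1-\frac{2\delta+2(\rho-1)}v\ge1-\eps+w\ge(1-\eps)(1+w).
$$
On the other hand, by Lemma \ref{moments} and since $\kappa\ge1$,
\begin{align*}
B&=\frac\mu4+9\Big(1+\frac\kappa2\Big)d_2-9d_1-9d_1^2\\
&\le\frac\mu4+(15+12\kappa)d_1+\frac{2+\kappa}6d_4\le\frac\mu4(1+2w).
\end{align*}
It follows that $A^2/B\ge(1-\eps)^2/\mu$, and therefore
\begin{equation}\label{loss}
\frac{1+A^2/B}{1+1/\mu}\ge1-\frac{2\eps-\eps^2}{\mu+1}\ge1-\frac{2\eps-\eps^2}{10}.
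\end{equation}
Now we have the identity
$$
9\xi-4.05\,\xi^2-(2\eps-\eps^2)=(16\,\xi^2-\xi)^2+\xi\,\big(0.6-19.41\,\xi+166.4\,\xi^2\big),
$$
and the last quadratic polynomial has negative discriminant. Thus the right-hand side of (\ref{loss}) is at least
$$
1-0.9\,\xi+\frac12(0.9\,\xi)^2\ge e^{-0.9\,\xi}.
$$
By Lemma \ref{lemK} i), this proves (\ref{goal2}).
\end{proof}

Recall that the Fraenkel asymmetry $\mathcal A(\Omega)\in[0,2[$ is the infimum of $|\Omega\triangle\Omega^*|/|\Omega|$ over all disks $\Omega^*$ with $|\Omega^*|=|\Omega|$.

\begin{corol}\label{maincor}
Let $\sigma\in[0,1[$. Every bounded Lipschitz domain $\Omega$ in $\mathbb R^2$ satisfies (\ref{ISO}). In particular, $\lambda_4(\Omega)\le\lambda_4(\Omega^*)$, with equality if and only if $\Omega$ is a disk.
\end{corol}
\begin{proof}
The last assertion is immediate from Theorem \ref{main}. For (\ref{ISO}) it suffices to show that $\mathcal D(\Omega)\ge\mathcal A(\Omega)^2/10$. We normalize $\hat\Omega$ as in Section \ref{sec:3}, and set $v=1-\mathcal D(\Omega)=|\Omega|/\pi$, $t=|z|^2/v$ and $\Omega^*=\{t<1\}$. Formula (\ref{M1}) for $\hat\Omega$ gives $\int_\Omega|z|^2dA\le\pi/2$. The image of the measure $dA/|\Omega|$ under $t$ is the Lebesgue measure on $[0,+\infty[$, and the integral of $|t-1|$ over a set of measure $a$ is at least $a^2/4$. Hence
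$$
\frac1{2v^2}\ge\frac1{|\Omega|}\int_\Omega t\,dA=\frac12+\frac1{|\Omega|}\int_{\Omega\triangle\Omega^*}|t-1|\,dA\ge\frac12+\frac{\mathcal A(\Omega)^2}4.
$$
Thus $v\le(1+\mathcal A(\Omega)^2/2)^{-1/2}\le1-\mathcal A(\Omega)^2/10$, where the last step follows from convexity in the variable $\mathcal A(\Omega)^2\in[0,4]$.
\end{proof}

\subsection{Sharpness}

We make no claim on the optimality of the constants $50$ and $500$. The powers of $\mathcal D$ and $\mathcal A$ in (\ref{maineq}) and (\ref{ISO}), however, cannot be lowered.

\begin{prop}\label{sharp}
Let $\sigma\in[0,1[$. For real $a$ close to $0$, let $\Omega_a$ be the image of $\D$ under $\phi_a(z)=z+a\bar z^2$. There exists $C>0$ such that, for $|a|$ small enough,
$$
\mathcal D(\Omega_a)=2a^2,\qquad\mathcal A(\Omega_a)\ge\frac{|a|}C,\qquad\lambda_4(\Omega_a^*)-\lambda_4(\Omega_a)\le Ca^2.
$$
\end{prop}
\begin{proof}
The exterior map of $\Omega_a$ is $\psi(\zeta)=1/\zeta+a\zeta^2$. Hence $\mathcal D(\Omega_a)=2a^2$, $|\Omega_a|=\pi(1-2a^2)$ and $\lambda_4(\Omega_a^*)=\lambda_4(\D)+O(a^2)$. In polar coordinates $\partial\Omega_a$ is given by $r=1+a\cos3\varphi+O(a^2)$. A disk realizing $\mathcal A(\Omega_a)$ has its center at distance $O(|a|)$ from the origin, so its boundary is given by $r=1+c_1\cos\varphi+c_2\sin\varphi+O(a^2)$. The bound on the asymmetry follows, because $\cos3\varphi$ has positive $L^1$-distance from the span of $\cos\varphi$ and $\sin\varphi$.

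As in \cite[\S 4]{bp}, we pull the problem back to $\D$ by means of $\phi_a$. The numbers $(1+\lambda_j(\Omega_a))^{-1}$ are then the non-zero eigenvalues of a compact operator on $H^2(\D)$ which depends analytically on $a$. By Proposition \ref{disk} and analytic perturbation theory \cite[Ch.\ VII]{kato}, the total spectral projection for $j=4,5$ and the sum of these two eigenvalues are analytic near $a=0$.

The map $\phi_a$ commutes with the rotation by $2\pi/3$. This rotation therefore acts on the two-dimensional real range of the projection, and preserves each eigenspace. For $a=0$ it has no real eigenvector there, and by continuity the same holds for small $a$. Hence $\lambda_4(\Omega_a)=\lambda_5(\Omega_a)$, and $\lambda_4(\Omega_a)$ is analytic in $a$. It is also even, since $\Omega_{-a}=-\Omega_a$. We conclude that $\lambda_4(\Omega_a)=\lambda_4(\D)+O(a^2)$.
\end{proof}

\section{Concluding remarks}
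\label{sec:6}

The domains of Proposition \ref{sharp} show where the difficulty of the problem lies. For them $\theta=a/(1-a^2)$, so that
$$
K=\frac{(1-2a^2)^2}{1-a^2+a^4}=1-3a^2+O(a^4),\qquad v^{-5/2}=1+5a^2+O(a^4).
$$
A threefold perturbation couples the mode $z^2$ with the rigid motion $\bar z$, and this coupling uses up three fifths of the gain coming from the area theorem. Loss and gain are of the same order, which is why the constants in Section \ref{sec:4} have to be followed explicitly.

In the plane, problem (\ref{steklov}) makes sense for all $\sigma\in\,]-1,1[$. Propositions \ref{cubic} and \ref{quartic} and the estimates of Section \ref{sec:4} hold in this whole range. The proof of Theorem \ref{main}, on the other hand, relies on $\kappa\ge1$, and we have not proved the inequality for negative Poisson ratios.

The conjecture in \cite[\S 6]{bp} is formulated in every dimension, and also for the Neumann problem, in which the mass is spread over the whole plate. Neither of these cases is treated here. The only information on $\partial\Omega$ that enters (\ref{dual}) is a functional which vanishes on affine functions and has a known norm. To carry our argument over to $N\ge3$, one would need to construct such a functional without conformal maps.

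\end{document}
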